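# Low-Rank Mono-Partite Matching in a Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a maximum-weight matching of $2L$ players from $T$ iterations of semi-bandit feedback. Regret bounds linear in $L$ are known when any two players may be paired and the matrix of success probabilities has rank 1, because the task is then to sort the players. For matrices of higher rank, the known $\sqrt T$ bounds grow as $L^{3/2}$, as they do without any structure. We give an algorithm with regret $\tilde O(r^3L\sqrt T)$ for every matrix of rank $r$ and every graph of allowed couples. No incoherence, conditioning or gap assumption is made. A lower bound of $\Omega(L\sqrt{rT})$ shows that the minimax regret is $L\sqrt T$, up to logarithmic factors, at every fixed rank $r\ge2$. The proof combines a container lemma for the errors of low-rank estimates with a routing lemma for the perfect matching polytope. The result is statistical: the algorithm does not run in polynomial time.

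## 1. Introduction

A game server repeatedly splits its players into couples, and sees which couples go on to play. Some couples are ruled out in advance, for instance by latency. Each of the others has an unknown probability of success. The server is thus looking for a maximum-weight matching in a graph whose weights it discovers by proposing matchings.

With $2L$ players there can be of order $L^2$ weights. If each player is described by a few hidden numbers, one hopes to pay for learning $L$ players rather than $L^2$ couples. Sentenac et al. (2021) and Rodet & Gaudel (2022) confirm this when the graph is complete and the weights are $\theta_i\theta_j$. The latter motivate the problem on a general graph and present rank 1 as a toy case. In that case the best matching pairs consecutive players in the order of $\theta$, so comparing players is enough. With a second feature, or with forbidden couples, sorting no longer solves the problem. Is the regret still linear in $L$?

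We show that it is. **For every graph and every matrix of rank $r$, regret $\tilde O(r^3L\sqrt T)$ is achievable, and the dependence on $L$ and $T$ is optimal up to logarithms.** At fixed rank, the regret per player is therefore almost independent of the size of the population.

The difficulty is that an algorithm with small regret mostly observes nearly optimal couples. These may form a sparse graph, and a low-rank fit that is accurate on almost all of this graph can still be useless. Suppose that the graph has degree $d$ and contains a large induced matching between sets $I$ and $J$. The rank-1 error $\mathbf 1_I\mathbf 1_J^\top$ affects at most a fraction $1/d$ of the edges, yet it affects every edge of that matching.

Our algorithm does not try to find all such errors. It traps them. We prove that errors of this kind always lie in one of a few small sets of edges, called *containers*, so a few observed errors reveal a region that holds nearly all the others. The algorithm trusts its fit outside this region and starts again inside it. Two further steps make this work. A filter separates these errors from the less harmful, but possibly far more numerous, errors that are concentrated on a few players. A routing lemma shows that all the required couples can be observed while playing nearly optimal matchings.

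Section 2 states the problem and Section 3 reviews earlier work. Section 4 proves the container and routing lemmas. Section 5 describes the algorithm, and Section 6 proves the upper and lower bounds.

## 2. Setting

Let $n=2L$ and $[n]=\{1,\dots,n\}$. An instance consists of a known graph $([n],E)$ that has a perfect matching, and an unknown symmetric matrix $\rho\in[0,1]^{n\times n}$ of rank at most $r\le n$. Edges are also called *couples*. We discard the edges that belong to no perfect matching.

The algorithm knows $E$, $r$ and $T$. At iteration $t$ it chooses $\mathbf a(t)$ in the set $\mathcal A$ of perfect matchings. For each $e\in\mathbf a(t)$ it observes an independent Bernoulli variable of mean $\rho_e$. Its regret is
$$R(T)=T\max_{\mathbf a\in\mathcal A}\sum_{e\in\mathbf a}\rho_e-\mathbb E\sum_{t=1}^T\sum_{e\in\mathbf a(t)}\rho_e .$$

This covers bipartite matching, where symmetrizing the matrix doubles the rank. It also covers matchings that may leave players out: attach a dummy to each player, join all the dummies, and extend $\rho$ by zeros.

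Let $\mathcal P\subset\mathbb R^E$ be the convex hull of $\mathcal A$. To *play* $x\in\mathcal P$ is to draw a fresh random matching with mean $x$. For weights $w\in\mathbb R^E$, the gap of $x$ is
$$\Delta_w(x)=\max_{x'\in\mathcal P}\langle w,x'\rangle-\langle w,x\rangle .$$
Playing $x$ costs $\Delta_\rho(x)$ in expectation.

We identify a graph with its edge set. We write $x(F)=\sum_{e\in F}x_e$, and $\partial Y$ for the set of edges with exactly one endpoint in $Y$.

Throughout, $\ell=\lceil C_0\log(2LT)\rceil$ and $N=10L$. The absolute constants $C_0,C_1,C_2,C_3$ are chosen large enough, in this order, and $O(\cdot)$ hides absolute constants only. An event holds *with high probability* (w.h.p.) if it fails with probability at most $(L\ell)^{O(1)}e^{-\ell/8}$.

## 3. Related Work

Generic semi-bandit algorithms have regret $\tilde O(\sqrt{L|E|T})$ (Kveton et al., 2015), which is $\tilde O(L^{3/2}\sqrt T)$ on dense graphs.

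For rank 1 on the complete graph, with a minimum gap $\Delta$, Sentenac et al. (2021) obtain $O(\frac{L\log L}{\Delta}\log T)$. Rodet & Gaudel (2022) remove the factor $\log L$ under a strict order assumption, by adapting the unimodal algorithm of Gauthier et al. (2021). Both approaches rank the players. Their bounds depend on the gap, whereas ours hold in the worst case.

Higher ranks have been considered for bipartite problems. The bound of Erginbas et al. (2022) for low-rank allocation gives $\tilde O(L^{3/2}\sqrt{rT})$ for matchings. Tang et al. (2026) analyze matrix completion from random matchings that give every couple a probability bounded below. They deduce regret bounds that improve on the generic ones when data are scarce.

When users do not compete for items, Jain & Pal (2022) obtain $T^{2/3}$ regret at rank $r$ and $\sqrt T$ regret at rank 1, under incoherence. Baby & Pal (2024) treat higher ranks under a separability assumption. We know of no earlier $\tilde O(L\sqrt T)$ bound for matchings that holds for all matrices of a fixed rank $r\ge2$, even on the complete bipartite graph.

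### 3.1. Containers and other tools

The container method describes the independent sets of a graph or hypergraph through short fingerprints (Kleitman & Winston, 1982; Balogh et al., 2015; Saxton & Thomason, 2015). Lemma 1 is a statement of this type for low-rank matrices. Its proof uses determinant doubling, which is familiar from linear bandits (Abbasi-Yadkori et al., 2011).

Completing only part of a matrix was proposed by Hazan et al. (2023), with a guarantee on the average error. We need the errors to be covered by few vertices, which requires a different argument.

We also borrow Occam's razor (Blumer et al., 1987), expander decomposition (Kannan et al., 2004), optimal design (Kiefer & Wolfowitz, 1960) and the interval rule of Lepski (1990). Finally, we use four standard facts.

**(F1) Chernoff bounds.** Let $X$ be a sum of independent indicators and $a\ge\ell$. If $\mathbb EX\le a$, then $X\le2a$ w.h.p. If $\mathbb EX\ge a$, then $X>a/2$ w.h.p.

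**(F2) Bounded factors.** A matrix of rank at most $k$ with entries in $[-1,1]$ can be written $(\langle u_i,v_j\rangle)_{ij}$ with $u_i,v_j\in[-1,1]^k$. Indeed, take a basis of columns of maximal volume and apply Cramer's rule (Awerbuch & Kleinberg, 2004).

Now fix a shape with at most $N$ rows and columns in total, and let $\eta\in[1/T,1]$. Round the factors to multiples of $\eta/(4r)$ and keep one matrix per rounding. This shows that the set of $[0,1]$-valued matrices of rank at most $r$ contains an $\eta$-net for the sup norm of size at most $e^{Nr\ell}$.

**(F3) Hitting sets.** Given at most $N^2$ subsets of a nonempty set $S$, each of size at least $|S|/\xi$, some set of at most $\xi\ell$ elements meets them all. To see this, draw the elements at random.

**(F4) The matching polytope** (Edmonds, 1965). Put $\sigma_x(Y)=x(\partial Y)-1$. Then $\mathcal P$ consists of the $x\ge0$ with $\sigma_x(\{v\})=0$ for all $v$ and $\sigma_x(Y)\ge0$ for all $Y$ of odd size. By linear programming duality, for every $w$ there are $c_e,\zeta_Y\ge0$ such that
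$$\Delta_w(x)=\sum_ec_ex_e+\sum_{Y\text{ odd}}\zeta_Y\sigma_x(Y)\qquad\text{for all }x\in\mathcal P.\tag{1}$$

## 4. Methodology

This section proves two deterministic lemmas. The first locates the errors of a low-rank fit. The second says which couples can be observed cheaply.

### 4.1. Containers for isolated errors

Let $H$ be a bipartite graph on at most $N$ vertices, called rows and columns. Assume that its degrees are at most $d$, with $3r\ell^2\le d\le N$, and let $\eta\in[1/T,1]$.

A set $I\subseteq H$ is *isolated* if there is a matrix $D$ of rank at most $2r$, with entries in $[-1,1]$, such that

- $|D_{ij}|>7r\ell\eta$ for all $(i,j)\in I$;
- $|D_{ij'}|\le3\eta$ whenever $(i,j)$ and $(i',j')$ are distinct edges of $I$ and $(i,j')\in H$.

**Lemma 1 (containers).** *There are an integer $g$ of order $r^3\ell^4N/d$ and a family $\mathcal C$ of at most $e^g$ subsets of $H$, each of size at most $Nd/\ell$, with the following properties.*

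1. *Every isolated set is contained in a member of $\mathcal C$.*
2. *For every $Z\subseteq H$ with $|Z|\le N/(2d\ell)$, some member of $\mathcal C$ contains all edges that touch a neighbor of an endpoint of $Z$.*

*Proof.* Each set in (2) has at most $2|Z|d^2\le Nd/\ell$ edges, and there are at most $e^{N/d}$ of them. We put them all in $\mathcal C$.

For (1), let $m=r\ell$ and $b=d/(3m\ell)\ge1$. Take an isolated set $I$ and factor its matrix $D$ by (F2). Round the coordinates of each $v_j$ towards zero to multiples of $\eta/(2r)$. Then $|D_{ij}-\langle u_i,v_j\rangle|\le\eta$.

*The fingerprint.* Give each row $i$ the matrix $\Sigma_i=\frac{\eta^2}{2r}\mathrm{Id}$. Say that $v$ is *new* for $i$ if $v^\top\Sigma_i^{-1}v>1$. While some edge of $I$ has a column $j$ such that $v_j$ is new for more than $b$ neighbors of $j$, record this edge and $v_j$, and add $v_jv_j^\top$ to $\Sigma_i$ for each of these neighbors $i$.

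An update at least doubles $\det\Sigma_i$. After $k$ updates of one row we therefore have
$$2^k\le(1+4r^2k/\eta^2)^{2r}.\tag{2}$$
This fails for $k=m$. So each row is updated fewer than $m$ times, and there are at most $Nm/b=3r^2\ell^3N/d$ records. A record takes one of $e^{O(r\ell)}$ values. The list of records determines the final matrices $\Sigma_i$, which we use from now on.

*The container.* For each column $j$, build $\lfloor b\rfloor+1$ disjoint *layers* of neighbors, one after another. A layer starts empty, with $Q=\frac1{2r}\mathrm{Id}$. While some unused neighbor $i$ violates $\Sigma_i^{-1}\preceq Q$, put the first such $i$ in the layer and add $\Sigma_i^{-1}$ to $Q$.

Each addition at least doubles $\det Q$, and $\Sigma_i^{-1}\preceq\frac{2r}{\eta^2}\mathrm{Id}$. Hence (2) applies again, and a layer has fewer than $m$ elements.

Let $C$ consist of the recorded edges and of all $(i,j)$ such that $i$ is in a layer of $j$. Then
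$$|C|\le Nm/b+2Nmb\le3Nmb=Nd/\ell .$$
The set $C$ depends only on the list of records, so it takes $\exp(O(r^3\ell^4N/d))$ values as $I$ varies. We put these sets in $\mathcal C$.

*The inclusion.* Suppose that $(i,j)\in I\setminus C$. Every update of $\Sigma_i$ came from another edge $(i',j')\in I$ with $(i,j')\in H$, so that $|\langle u_i,v_{j'}\rangle|\le4\eta$. Thus
$$u_i^\top\Sigma_iu_i\le\eta^2+16m\eta^2\le17m\eta^2 .$$
The vector $v_j$ is new for at most $b$ neighbors of $j$, so one layer of $j$ contains none of them. Since $i$ was never used, the final matrix $Q$ of this layer dominates $\Sigma_i^{-1}$. Thus
$$v_j^\top\Sigma_i^{-1}v_j\le v_j^\top Qv_j\le1+m\le2m .$$
Cauchy–Schwarz gives $|D_{ij}|\le\sqrt{34}\,m\eta+\eta<7m\eta$, a contradiction. ∎

### 4.2. Routing observations

Let $p\in\mathcal P$ put weight at least $q$ on each edge of a graph $G$. We want to raise the weight of chosen edges to $1/K$, which may be much larger than $q$. The next lemma shows that, on a constant fraction of $G$, a degree condition is sufficient.

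**Lemma 2 (routing).** *Let $w\in\mathbb R^E$, $p\in\mathcal P$ and $G\subseteq E$, with $|G|=nd$ and $p_e\ge q$ on $G$. Suppose that $Kq\le1$ and $K(qd)^2\ge10^4\ell^2$. Then there is a bipartite graph $G'\subseteq G$, with at least $nd/16$ edges and all nonzero degrees at least $d/32$, that has the following property. For every $F\subseteq G'$ with*
$$\deg_F(v)\le\frac{Kq}{6\ell^2}\deg_{G'}(v)\qquad\text{for all }v,\tag{3}$$
*there is $x\in\mathcal P$ such that $x_e\ge1/K$ on $F$ and $\Delta_w(x)\le2\Delta_w(p)$.*

*Proof.* Write $\sigma=\sigma_p$ and $s=48\ell/(qd)$. Since $q|G|\le L$, we have $qd\le1/2$ and $s\ge1$. The hypotheses give
$$K\ge4s^2,\qquad s\le d/(64\ell).$$

*Step 1: expanders.* Let $\bar c$ be the average over $G$ of the coefficients $c_e$ in (1). Keep the edges with $c_e\le2\bar c$, and then a largest bipartite subgraph. At least $nd/4$ edges remain.

The *volume* of a vertex set is the sum of its degrees. The *light side* of a cut of a component is the side of smaller volume. Apply the following operations for as long as possible:

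- delete a vertex of degree less than $d/16$;
- delete the edges of a cut of a component if there are fewer than $\mathrm{vol}(\text{light side})/\ell$ of them.

The first operation removes at most $nd/16$ edges in total. For the second, charge $1/\ell$ to each edge end on the light side. The volume of its component at least halves, so an end is charged at most $\log_2(n^2)$ times. The total loss is again at most $nd/16$.

Call the result $G_0$, so that $|G_0|\ge nd/8$. Degrees, volumes and components now refer to $G_0$. A set $Y\subseteq[n]$ cuts each component, possibly trivially. Let $Y^*$ be the union of the light sides. Then
$$p(\partial Y)\ge\frac q\ell\,\mathrm{vol}(Y^*)\ge\frac{qd}{16\ell}|Y^*|.\tag{4}$$
In particular, $\sigma(Y)\le2$ implies $|Y^*|\le s$.

*Step 2: nearly tight odd sets.* Fix a component with vertex set $V$, and call $Y\subseteq[n]$ *small* if $|Y\cap V|\le s$. We have $|V|>d/16\ge4s$. So by (4), a set with $|Y\cap V|\le2s$ and $\sigma(Y)\le2$ is small.

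Put $V_1=V$. While $V_k\ne\emptyset$, let $Y_k$ maximize
$$|Y\cap V_k|/s-\sigma(Y)$$
over small odd sets, and put $W_k=Y_k\cap V_k$ and $V_{k+1}=V_k\setminus W_k$. Singletons show that the maximum is positive. Hence $W_k\ne\emptyset$ and $\sigma(Y_k)\le1$. The *classes* $W_k$ partition $V$ and have at most $s$ elements each.

*Claim.* If $Y$ is small and odd with $\sigma(Y)\le1$, then all but at most $s\sigma(Y)$ vertices of $Y\cap V$ lie in one class.

We use induction on $|Y\cap V|$, the empty case being trivial. Let $k$ be the first index with $Y\cap W_k\ne\emptyset$. Then $Y\cap V\subseteq V_k$.

Suppose first that $|Y\cap Y_k|$ is odd. Then $Y\cup Y_k$ is odd. Submodularity of cuts and $\sigma(Y\cap Y_k)\ge0$ give $\sigma(Y\cup Y_k)\le\sigma(Y)+\sigma(Y_k)\le2$, so $Y\cup Y_k$ is small. By maximality of $Y_k$,
$$|(Y\cap V)\setminus W_k|/s\le\sigma(Y\cup Y_k)-\sigma(Y_k)\le\sigma(Y),$$
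as required.

Suppose now that $|Y\cap Y_k|$ is even. Then $Y\setminus Y_k$ and $Y_k\setminus Y$ are small and odd, and
$$\sigma(Y)+\sigma(Y_k)=\sigma(Y\setminus Y_k)+\sigma(Y_k\setminus Y)+2\mu,$$
where $\mu$ is the $p$-weight between $Y\cap Y_k$ and the complement of $Y\cup Y_k$. Let $\alpha=|Y\cap W_k|\ge1$. Each of these $\alpha$ vertices has at least $d/16-2s\ge d/32$ neighbors outside $Y\cup Y_k$. So $\mu\ge\alpha qd/32\ge\alpha/s$. Maximality gives $\sigma(Y_k)-\sigma(Y_k\setminus Y)\le\alpha/s$. Therefore
$$\sigma(Y)\ge\sigma(Y\setminus Y_k)+\alpha/s .$$
The set $Y\setminus Y_k$ has exactly $\alpha$ fewer vertices in $V$ than $Y$. Applying the induction hypothesis to it proves the claim.

Define $G'$ by deleting from every component of $G_0$ the edges that lie inside a class. A vertex $v$ loses at most $s\le\deg(v)/(4\ell)$ edges. So $G'$ has the announced size and degrees, and each cut of a component keeps at least $\mathrm{vol}(\text{light side})/(2\ell)$ edges.

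*Step 3: a flow.* Let $F$ satisfy (3), and put $\beta=Kq/(6\ell^2)$. Give each vertex $v$ the supply $\deg_F(v)$ on one side of the bipartition and $-\deg_F(v)$ on the other. Supplies sum to zero on each component. The net supply on either side of a cut is at most $\beta\,\mathrm{vol}(\text{light side})$ in absolute value.

By the max-flow min-cut theorem, the supplies can be routed in $G'$ with capacity $2\ell\beta$ on each undirected edge. This gives a signed vector $h$, supported on $G'$, with $h(\partial\{v\})=\deg_F(v)$ and $|h_e|\le2\ell\beta$.

Set $f=(\mathbf 1_F-h)/K$ and $x=p+f$. Since $|h_e|/K\le q/(3\ell)$, we have $x\ge\mathbf 1_F/K\ge0$. Moreover,
$$f(\partial\{v\})=0,\qquad|f_e|\le\frac2K,\qquad\sum_{e\ni v}|f_e|\le\frac{q\deg(v)}{2\ell}.\tag{5}$$

*Step 4: feasibility and cost.* We show that $|f(\partial Y)|\le\sigma(Y)$ for every odd $Y$. Note that $f(\partial Y)=f(\partial Y^*)$.

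If $\sigma(Y)\ge1$, then (4) and (5) give $|f(\partial Y)|\le p(\partial Y)/2\le\sigma(Y)$.

If $\sigma(Y)<1$, then $|Y^*|\le s$. In each component $V$, the light side is the trace of $Y$ or of $[n]\setminus Y$. Both are odd and have the same value of $\sigma$. By the claim, the edges of $G'$ inside $Y^*\cap V$ are covered by at most $s\sigma(Y)$ vertices, so there are at most $s\sigma(Y)|Y^*\cap V|$ of them. In total, $Y^*$ spans at most $s^2\sigma(Y)$ edges of $G'$. By (5), $f(\partial Y^*)$ is $-2$ times the sum of $f$ over these edges. Hence $|f(\partial Y)|\le4s^2\sigma(Y)/K\le\sigma(Y)$.

Thus $0\le\sigma_x(Y)\le2\sigma(Y)$ for all odd $Y$, and $x\in\mathcal P$ by (F4). Finally,
$$\langle c,f\rangle\le2\bar c\sum_e|f_e|\le\bar c\,q|G|\le\langle c,p\rangle .$$
Both sums in (1) at most double when $p$ is replaced by $x$. ∎

## 5. CLAM Algorithm

CLAM (Containers for Low-rAnk Matching) keeps an estimate $w\in[0,1]^E$ and works in phases. A phase plays only points whose estimated gap is at most $2\varepsilon$, and it improves the estimate enough to halve $\varepsilon$. It makes predictions at several precisions $\eta$. The coarse ones look at many couples and are rarely wrong, which limits the damage done by mistakes in the fine ones.

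> **Algorithm 1: CLAM**
>
> Set $w=0$ and $A=C_3r^3\ell^{10}L$. For $J=1,\dots,\lfloor\log_4T\rfloor$:
>
> 1. Put $\varepsilon_J=A2^{-J}$.
> 2. For $j=1,\dots,J$, compute $w^j=\mathrm{Predict}(w,\varepsilon_J,2^{-j},4^{J-j})$.
> 3. For each couple $e$, let $I_0=[0,1]$ and $I_j=[w^j_e-9r\ell2^{-j},\,w^j_e+9r\ell2^{-j}]$. Replace $w_e$ by a point of the last nonempty intersection $I_0\cap\dots\cap I_j$.
>
> If iterations remain, play a matching of maximum $w$-weight. Stop in any case at iteration $T$.

Predict removes couples from a set $U$ of undecided ones, in successive *passes*. It observes couples in *batches*. To *measure* a batch $F$ with a point $x\ge\mathbf 1_F/K$, it plays $x$ for $2K\lceil\ell/\eta^2\rceil$ iterations. For each $e\in F$ it then reads $y_e$, the average of the first $\lceil\ell/\eta^2\rceil$ outcomes of $e$ in the current pass.

> **Algorithm 2: Predict$(w,\varepsilon,\eta,K)$**
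>
> Put $P=\{x\in\mathcal P:\Delta_w(x)\le\varepsilon\}$ and $U=E$. While $U\ne\emptyset$:
>
> 1. Let $p$ maximize $\sum_{e\in U}\log p_e$ over $P$.
> 2. Let $G$ be the largest set $\{e\in U:q\le p_e<2q\}$ with $q$ a power of 2. Put $d=|G|/n$.
> 3. Apply the first case that holds.
>    - **(a)** If $Kq\ge1$, measure $G$ with $p$ and predict $y_e$ on $G$.
>    - **(b)** If $K(qd)^2<C_2r^4\ell^{10}$, predict $0$ on $G$.
>    - **(c)** Otherwise take $G'$ from Lemma 2. Split each vertex $v$ into $\lceil\deg_{G'}(v)/\lfloor d\rfloor\rceil$ copies and share its edges among them, to obtain a graph $H$ with degrees at most $d$. Run $\mathrm{Screen}(H,d,\eta,\pi)$ with $\pi=Kq/(500\ell^2)$, measuring each batch with the point given by Lemma 2. Adopt its predictions.
> 4. Remove from $U$ the couples that received a prediction.

In case (c), the edges of $H$ correspond one-to-one to those of $G'$. The matrix of means on the rows and columns of $H$ is obtained by repeating rows and columns of $\rho$. It has rank at most $r$, and we still call it $\rho$.

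Screen uses the family $\mathcal C$ and the integer $g$ of Lemma 1. A *sample* contains each edge of $H$ independently with probability $\pi$. Once a matrix $z$ has been fitted, the set of *bad* edges is
$$B=\{e\in H:|z_e-y_e|>2\eta\}.$$
Measuring an edge reveals whether it is bad. The *cross pairs* of two distinct edges $(i,j)$ and $(i',j')$ are $(i,j')$ and $(i',j)$. The two edges are *linked* if a cross pair is in $H$, and they *clash* if a cross pair is in $B$.

> **Algorithm 3: Screen$(H,d,\eta,\pi)$**
>
> 1. Measure a sample. Choose $z$ in the net of (F2) with $|z_e-y_e|\le2\eta$ on this sample.
> 2. Measure a second sample. *Flag* the vertices that have more than $a=4000r\ell$ bad edges in it. *Abandon* all edges at flagged vertices.
> 3. Let $B^+$ be the set of edges with unflagged endpoints and $|z_e-y_e|>8r\ell\eta$. Measure a third sample, and let $S$ be its intersection with $B^+$.
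> 4. While $|S|\ge32g\ell$:
>    - If some $C\in\mathcal C$ has $|C\cap S|\ge|S|/12$, abandon $C$ and remove it from $S$.
>    - Otherwise let $S^\circ$ be the set of edges of $S$ linked to at most $2d\ell^2|S|/N$ edges of $S$. Select each linked pair in $S^\circ$ independently with probability $32g\ell/|S|$. Measure, in one batch, their cross pairs that lie in $H$. Remove from $S$ each edge that is in more than $2\ell$ selected clashing pairs.
> 5. Predict $z_e$ on every edge that was not abandoned.

If a step cannot be carried out, CLAM plays an arbitrary matching until the end. The analysis shows that w.h.p. this does not happen.

**Remark 1 (utility of the filter).** The set $S$ mixes two kinds of errors. Those that rarely clash reveal a container. Those that often clash turn out to touch few players, so they affect few couples of any one matching. They may nevertheless dominate $S$ and hide the container, which is why step 4 removes them.

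**Remark 2 (unknown horizon).** Restarting with doubled horizons removes the need to know $T$, at the cost of a constant factor.

**Remark 3 (algorithmic complexity).** The net and the family $\mathcal C$ have exponential size, and we search them exhaustively.

## 6. Theoretical Analysis

Our main results are the following.

**Theorem 1 (upper bound on the regret of CLAM).** *For every graph on $2L$ players that has a perfect matching, every symmetric $\rho\in[0,1]^{2L\times2L}$ of rank at most $r$, and every $T$, CLAM satisfies*
$$R(T)=O\!\left(r^3L\sqrt T\,\log^{13}(2LT)\right).$$

**Theorem 2 (lower bound).** *Let $2\le r\le L/2$ and $T\ge r$. On the complete graph, for every algorithm, there is a symmetric $\rho\in[0,1]^{2L\times2L}$ of rank at most $r$ such that*
$$R(T)\ge L\sqrt{rT}/96 .$$

The proof of Theorem 1 has three parts. Lemma 3 shows that Screen abandons few edges and that its errors touch few vertices. Lemma 4 deduces that Predict errs on few couples of any nearly optimal matching. We then combine the precisions and sum over the phases.

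**Lemma 3 (errors of Screen).** *Let $H$ be bipartite with at most $N$ vertices and degrees at most $d\le N$. Let $\eta\in[1/T,1]$, $\pi\le1$ and $\pi d\ge C_1r^4\ell^8$. Suppose that the values $(y_e)_{e\in H}$ are fixed in advance, with $|y_e-\rho_e|\le\eta$. Then, w.h.p.:*

1. *Screen measures at most $\ell$ batches, each with degrees at most $2\pi d$;*
2. *it abandons at most $Nd/200$ edges;*
3. *the edges predicted with an error above $9r\ell\eta$ are covered by $O(r^4\ell^7N/(\pi d))$ vertices.*

*Proof.* By (F1), the three samples have degrees at most $2\pi d$.

*Steps 1 to 3.* The matrix $z$ exists, because some point of the net is within $\eta$ of $\rho$. A point of the net with more than $2Nr\ell/\pi$ bad edges passes the first test with probability at most $e^{-2Nr\ell}$. A union bound gives $|B|\le2Nr\ell/\pi$ w.h.p. By (F1), the following then hold w.h.p.:

- the second sample has at most $4Nr\ell$ bad edges, so at most $N/500$ vertices are flagged;
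- every unflagged vertex has degree at most $2a/\pi$ in $B$;
- the initial value $S_0$ of $S$ has degrees at most $4a$.

*Progress in step 4.* Consider a turn of the loop in which no container holds $|S|/12$ edges of $S$.

Apply (F3) with $\xi=N/(2d\ell^2)$. It gives a set of at most $N/(2d\ell)$ edges such that every edge of $S\setminus S^\circ$ is linked to one of them. By Lemma 1(2), $S\setminus S^\circ$ lies in a single container. So $|S^\circ|>11|S|/12$.

Put $\theta=|S|/(8g)\ge4\ell$. Call an edge of $S^\circ$ *quiet* if it clashes with fewer than $\theta$ edges of $S^\circ$. Suppose that at least $|S|/2$ edges are quiet. Choose $g$ distinct quiet edges in turn, each clashing with none of the earlier ones. The choices exclude at most $g(\theta+1)\le|S|/4$ edges in total, so there are at least $(|S|/4)^g$ such sequences.

Each sequence is an isolated set, as witnessed by $D=\rho-z$, and so lies in a container. Hence some $C\in\mathcal C$ satisfies
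$$|C\cap S|^g\ge e^{-g}(|S|/4)^g .$$
Since $4e<12$, this is a contradiction.

So more than $5|S|/12$ edges of $S^\circ$ have at least $\theta$ clashes in $S^\circ$. Pairs are selected with probability $4\ell/\theta$. By (F1), w.h.p. all these edges are removed, and every removed edge has at least $\theta/4=|S|/(32g)$ clashes.

Both kinds of turn thus shrink $S$ by a factor of at least $12/11$. There are at most $24\log N+1\le\ell/500$ turns. The flags and the containers each account for at most $Nd/500$ abandoned edges, which proves (2).

An edge of $S^\circ$ is in at most $64gd\ell^3/N=O(r^3\ell^7)$ selected pairs in expectation, and w.h.p. in at most twice that number. Each edge measured at a vertex $v$ comes from a selected pair that contains one of the at most $4a$ edges of $S$ at $v$. The batch therefore has degrees $O(r^4\ell^8)$. This proves (1) for $C_1$ large.

*From the sample to the graph.* For $Z\subseteq B^+$, let $X(Z)$ be the set of vertices joined by a bad edge to an endpoint of $Z$. These endpoints are unflagged, so $|X(Z)|\le4a|Z|/\pi$.

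In each filtering turn, (F3) with $\xi=32g$ gives at most $32g\ell$ edges of $S$ such that every removed edge clashes with one of them. Let $Z$ be the union of these sets and of the final $S$. Then $|Z|\le32g\ell^2$, and $S_0$ is contained in
$$C^{(1)}\cup\dots\cup C^{(k)}\cup\{e\in H:e\text{ touches }X(Z)\},\tag{6}$$
where $C^{(1)},\dots,C^{(k)}$ are the abandoned containers and $k\le\ell$.

Consider all sets of the form (6), with any $k\le\ell$ containers and any $Z\subseteq B^+$ of size at most $32g\ell^2$. There are $\exp(O(g\ell^3))$ of them, and this family is determined before the third sample is drawn. A fixed member that omits $u$ edges of $B^+$ contains $S_0$ with probability at most $e^{-\pi u}$. So, w.h.p., every member that contains $S_0$ omits only $O(g\ell^3/\pi)$ edges of $B^+$.

The edges of $B^+$ that were not abandoned are therefore covered by
$$|X(Z)|+O(g\ell^3/\pi)=O(gr\ell^3/\pi)=O\big(r^4\ell^7N/(\pi d)\big)$$
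vertices. Every other predicted edge has error at most $8r\ell\eta+\eta\le9r\ell\eta$. This proves (3). ∎

**Lemma 4 (errors of Predict).** *Let $w\in[0,1]^E$, $\varepsilon\ge L/T$, $\eta\in[1/T,1]$, and let $K\ge1$ be an integer. W.h.p., Predict ends within $O(\ell^4K/\eta^2)$ iterations and plays only points with $\Delta_w\le2\varepsilon$. Moreover, w.h.p., the set $M$ of couples predicted with an error above $9r\ell\eta$ satisfies*
$$x(M)=O\big(r^2\ell^8L/\sqrt K\big)\qquad\text{for all }x\in P .$$

*Proof.* Fix a pass. For any couple $e$, mix a $w$-optimal matching with a matching containing $e$, giving the latter weight $1/T$. This yields a point of $P$ with $x_e\ge1/T$. So $p$ is positive on $U$, and first-order optimality gives
$$\sum_{e\in U}x_e/p_e\le|U|\qquad\text{for all }x\in P .$$
It follows that $p_e\ge1/(n^2T)$ on $U$. There are thus at most $\ell$ nonempty dyadic classes, so $|G|\ge|U|/\ell$. The same inequality yields
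$$x(G)\le2q|U|\le2\ell nqd\qquad\text{for all }x\in P.\tag{7}$$

At the start of the pass, draw for each couple the sequence of outcomes it will produce when played. This defines all the values $y_e$, independently of the algorithm's random choices during the pass. By Hoeffding's inequality, $|y_e-\rho_e|\le\eta$ for all $e$ w.h.p. By (F1), each measurement observes its batch often enough w.h.p.

In case (a), no couple is added to $M$.

In case (b), (7) bounds the mass added to $M$ by $O(r^2\ell^6L/\sqrt K)$.

In case (c), Lemma 2 applies. Since $qd\le1/2$, we have
$$\pi d\ge K(qd)^2/(500\ell^2)\ge C_1r^4\ell^8$$
for $C_2$ large. The graph $H$ has at most $n+2nd/\lfloor d\rfloor\le5n=N$ vertices, so Lemma 3 applies too. At each vertex $v$ of $G'$, a batch $F$ satisfies
$$\deg_F(v)\le2\pi d\Big(1+\frac{2\deg_{G'}(v)}d\Big)\le68\pi\deg_{G'}(v).$$
This implies (3), so the batch is measured with a point of gap at most $2\Delta_w(p)\le2\varepsilon$.

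A point of $\mathcal P$ has mass 1 at each vertex. By Lemma 3(3), the mass added to $M$ is therefore
$$O\big(r^4\ell^9L/(Kqd)\big)=O\big(r^2\ell^4L/\sqrt K\big),$$
where we used $Kqd\ge r^2\ell^5\sqrt K$. At least $nd/16-Nd/200\ge|G|/30$ couples receive a prediction.

In all cases, the pass removes at least $|U|/(30\ell)$ couples. So there are $O(\ell^2)$ passes. Each measures at most $\ell$ batches, and each batch takes $O(K\ell/\eta^2)$ iterations. Summing over the passes proves the lemma. ∎

*Proof of Theorem 1.* There are at most $\ell^2$ calls to Predict, and all satisfy the hypotheses of Lemma 4. For the analysis, let them run past iteration $T$ if necessary. For $C_0$ large, the conclusions of Lemma 4 hold for all calls with probability at least $1-1/(LT)$. The complementary event contributes at most 1 to the regret, so we assume these conclusions.

*Accuracy of a phase.* Consider phase $J$. Write $\varepsilon=\varepsilon_J$, and let $w$ and $w'$ be the estimates before and after the phase. Put
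$$\mathrm{err}(x)=\sum_ex_e|w'_e-\rho_e| .$$
For a couple $e$, let $j$ be the first index with $\rho_e\notin I_j$, and $j=J+1$ if there is none. Both $\rho_e$ and $w'_e$ lie in $I_{j-1}$, so $|w'_e-\rho_e|\le36r\ell2^{-j}$. By Lemma 4, every $x\in P$ satisfies
$$\mathrm{err}(x)\le18r\ell L2^{-J}+\sum_{j=1}^J36r\ell2^{-j}\cdot O\big(r^2\ell^8L2^{j-J}\big)=O\big(r^3\ell^{10}L2^{-J}\big).$$
For $C_3$ large, this is at most $\varepsilon/8$.

Now take any $x\in\mathcal P$ and mix it with a $w$-optimal matching, giving $x$ the weight $\varepsilon/(\varepsilon+\Delta_w(x))$. The mixture lies in $P$. As $\mathrm{err}$ is linear and nonnegative,
$$\mathrm{err}(x)\le(\varepsilon+\Delta_w(x))/8\qquad\text{for all }x\in\mathcal P.\tag{8}$$

*Accuracy of the gaps.* We show by induction that, at the start of phase $J$,
$$|\Delta_w(x)-\Delta_\rho(x)|\le\tfrac12\Delta_\rho(x)+\varepsilon_J\qquad\text{for all }x\in\mathcal P.\tag{9}$$
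This holds for $J=1$ because $\varepsilon_1\ge L$. If it holds for $J$, then (8) gives $\mathrm{err}(x)\le(\varepsilon+\Delta_\rho(x))/4$. Applying this at maximizers of $\rho$ and of $w'$ shows that the two optimal values differ by at most $\varepsilon/4$. Hence
$$|\Delta_{w'}(x)-\Delta_\rho(x)|\le\varepsilon/2+\Delta_\rho(x)/4,$$
which gives (9) for $J+1$.

*Summation.* By Lemma 4 and (9), every point played in phase $J$ has $\Delta_\rho\le6\varepsilon_J$. The phase lasts $O(\ell^54^J)$ iterations. After the last phase, (9) shows that the chosen matching has gap at most $2A/\sqrt T$. Therefore
$$R(T)\le1+2A\sqrt T+\sum_J6A2^{-J}\min\{T,O(\ell^54^J)\}=O\big(A\ell^{5/2}\sqrt T\big).$$
Substituting $A=C_3r^3\ell^{10}L$ completes the proof. ∎

*Proof of Theorem 2.* We apply the change of measure of Auer et al. (2002) to each player. Give the players independent uniform types in $[r]$, and put $\gamma=\frac1{12}\sqrt{r/T}$. Let $\rho_{ij}=\frac12+\gamma$ if $i$ and $j$ have the same type, and $\rho_{ij}=\frac12$ otherwise. This matrix has at most $r$ distinct rows, so its rank is at most $r$. The best matching has at least $L-r/2\ge3L/4$ couples of equal types.

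Fix a player $i$ and the types of the others. Let $\mathbb P_k$ be the law of the history when $i$ has type $k$. Let $\mathbb P_0$ be the law when all couples containing $i$ have mean $\frac12$. Let $T_k$ count the iterations in which the partner of $i$ has type $k$. Then
$$\mathrm{KL}(\mathbb P_0,\mathbb P_k)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_0T_k\le4\gamma^2\,\mathbb E_0T_k .$$
Pinsker's inequality gives $\mathbb E_kT_k\le\mathbb E_0T_k+T\gamma\sqrt{2\mathbb E_0T_k}$. Since $\sum_kT_k=T$, Jensen's inequality yields
$$\frac1r\sum_{k=1}^r\mathbb E_kT_k\le\frac Tr+T\gamma\sqrt{2T/r}\le\frac{5T}8 .$$

Sum over the $2L$ players, which counts each couple twice. The algorithm forms at most $5LT/8$ couples of equal types in expectation. Its regret, averaged over the types, is thus at least $\gamma LT/8=L\sqrt{rT}/96$. ∎

## 7. Conclusion

A regret linear in the number of players does not require an order on the players. Low rank alone is sufficient, on any graph of allowed couples. For every fixed $r\ge2$ the minimax regret is $L\sqrt T$ up to logarithmic factors, a factor $\sqrt L$ below the earlier $\sqrt T$ bounds.

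Two questions remain. The optimal dependence on the rank lies between $\sqrt r$ and $r^3$, and we have not determined it. We also do not know whether a polynomial-time algorithm can reach the rate of Theorem 1.
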